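# DriftCast: Risk-competitive Learning under Gradual Concept Drift with the Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

After an abrupt concept drift, a learner that restarts at the right moment has excess risk of order $1/t$ after $t$ steps, and one pass over the data suffices. During a gradual drift of length $n$, no two points share a distribution, and windows and forgetting factors achieve only $n^{-2/3}$. We show that the rate $1/t$ is attainable throughout a gradual drift, and we determine its computational cost. For regularized convex losses with condition number $\kappa$, and with $\rho$ gradients per arriving point, the best possible ratio to the abrupt-drift rate is
$$\Theta\Big(\max\Big\{1,\ \min\Big\{\frac{\sqrt\kappa}{\rho},\ \frac{n^{1/3}}{\rho^{2/3}}\Big\}\Big\}\Big),$$
with constants independent of the dimension. Thus $\Theta(\sqrt{\min\{\kappa,n\}})$ passes are necessary and sufficient for a constant ratio. The lower bound holds for every randomized first-order algorithm. A version of our algorithm that is not told the drift times has total excess risk $O(\log^2T)$ on each stationary or gradual stretch of a stream of length $T$.

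## 1 Introduction

A model trained on a stream should be accurate on the distribution that generates the data now, and its training must keep up with the arrivals. Concept drift makes both tasks harder. A drift is *abrupt* if a new concept replaces the old one at once. It is *gradual* if, for some period, points come from both concepts while the share of the new one grows [11].

Tahmasbi, Jothimurugesan, Tirthapura and Gibbons [25] study drift when points can be stored and revisited under a fixed budget of gradient computations. Their benchmark, Aware, is told when a drift occurs and retrains on the data that follow it. They call an algorithm *risk-competitive* if it matches the error bound of Aware up to a constant. Their analysis of the algorithm DriftSurf assumes abrupt drifts and a bounded condition number. Gradual drift appears only in their experiments.

This leaves two questions. The first is whether risk-competitiveness is possible under gradual drift. There is no right moment to restart, because every stored point comes from an outdated distribution. The second is what revisiting the data is worth. Between abrupt drifts it cannot improve the worst-case rate, since single-pass SGD is already optimal there.

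We answer both questions with an algorithm, DriftCast, and a matching lower bound. DriftCast combines two old gradients, one of them with a negative weight, into an unbiased gradient for a future time. It computes the models for many future times together, in trees whose deeper nodes need fewer points. For a drift in which the share of the new concept rises linearly over $n$ steps, we prove the following.

1. With $O(\sqrt{\min\{\kappa,n\}})$ gradients per point, DriftCast is risk-competitive at every time step. For a bounded condition number, the setting of [25], one gradient per point is enough (Theorem 1).
2. No algorithm does better, for any budget, by more than a constant factor. In particular, when $\kappa\ge n^{2/3}$, a constant number of passes cannot beat the rate $n^{-2/3}$ (Theorem 2).
3. Without knowledge of the drift times, and with a logarithmic factor more computation, the total excess risk on each stationary or gradual stretch is $O(\log^2T)$. This version also handles curved transitions such as a sigmoid (Theorem 3 and Corollary 2).

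Gradual drift therefore costs nothing in statistical rate, but it forces a learner to revisit its data.

## 2 Related Work

Most guarantees under continuing drift bound the speed or total amount of change, and then forget old data at a matching rate. Examples are restarted or constant-step SGD [4, 6], adaptive windows [15, 20], weighted risk minimization [5], and dynamic regret minimization [2]; see also [8]. For strongly convex losses and a transition of length $n$, the best of these bounds are of order $n^{-2/3}$ per step, or $n^{1/3}$ in total. They are optimal when only the speed is restricted. The logarithmic cost of unknown abrupt change points is studied in [10].

Faster rates are known when the path of minimizers is smooth [3], and prediction-correction methods use higher derivatives of the objective [23]. We assume neither. The distribution moves along a line, but its minimizer may change direction many times, and our lower bound exploits this.

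The closest work on computation concerns empirical risk. STRSAGA [17] keeps up with the empirical minimizer of an i.i.d. stream. Mavrothalassitis et al. [19] give upper and lower bounds for minimizing every prefix of an arbitrary stream. Under gradual drift, the prefix minimizer can have constant excess risk on the current distribution, so these results do not address prediction. We know of no earlier proof that drift increases the number of passes needed to reach the statistical rate.

Several of our tools are borrowed. Signed extrapolation weights come from local linear regression [9]. Gradient differences are the basis of SVRG and SARAH [16, 22]. Dyadic trees with decreasing sample sizes appear in multilevel Monte Carlo [13] and in private optimization [1]. Our SGD analysis adapts [18, 24]. For unknown drift times we use Fixed Share [14], geometric interval covers [7, 12], and a quadratic surrogate loss as in [26].

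## 3 Model and Preliminaries

One point $x_t\sim I_t$ arrives at each step $t=1,2,\ldots$, and the points are independent. The loss of a model $w\in\mathbb R^d$ is
$$f_x(w)=\ell_x(w)+\tfrac\mu2\|w\|^2,$$
where $\ell_x$ is convex and $G$-Lipschitz and has an $L$-Lipschitz gradient. Regularized logistic regression with bounded features is an example. Let $\kappa=L/\mu\ge1$. We allow $\kappa=\infty$, in which case $\nabla\ell_x$ is a fixed measurable choice of subgradient. The risk and the excess risk at time $t$ are
$$\mathcal R_I(w)=\mathbb E_{x\sim I}f_x(w),\qquad \mathcal E_t(w)=\mathcal R_{I_t}(w)-\min\mathcal R_{I_t}.$$

At step $t$ an algorithm outputs $w_t$, stores $x_t$, and makes at most $\rho$ queries, where the **budget** $\rho$ is a positive integer. A query names a stored point $x$ and a vector $w$, and returns $\ell_x(w)$ and $\nabla\ell_x(w)$. The algorithm sees the points only through queries. Randomness, memory and other computation are free, and $G,L,\mu$ are known.

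A **gradual drift of length $n$** from $P$ to $Q$, starting at time $0$, is the stream
$$I_t=(1-\lambda_t)P+\lambda_tQ,\qquad\lambda_t=\min\{t/n,1\}.$$
The distributions $P$ and $Q$ are arbitrary, and the learner is not told which of them produced a point. The case $n=1$ is an abrupt drift. The optimal worst-case excess risk of Aware, $t$ steps after an abrupt drift, is of order
$$\mathcal H(t)=G^2/(\mu t).$$

**Definition 1.** An algorithm is *$c$-risk-competitive* on a drift if $\mathbb E\,\mathcal E_t(w_t)\le c\,\mathcal H(t)$ for every $t\ge1$.

The definition in [25] bounds empirical sub-optimality and then adds the statistical error. We bound the excess risk directly, because a gradual drift has no stationary segment on which to measure sub-optimality. The optimal ratio will turn out to be
$$\Gamma(n)=\max\Big\{1,\ \min\Big\{\frac{\sqrt\kappa}{\rho},\ \frac{n^{1/3}}{\rho^{2/3}}\Big\}\Big\}.$$

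Our analysis tolerates some departure from linear mixing.

**Definition 2.** The stream is *nearly affine* on $(t_0,t_0+\tau]$ if there are distributions $P,Q$ such that, with $J_u=(1-u)P+uQ$ and $\beta=\tau^{-1/2}$,
$$(1-\beta)J_{i/\tau}\le I_{t_0+i}\le(1+\beta)J_{i/\tau}\qquad(1\le i\le\tau)$$
as measures.

Stationary periods and linear transitions are nearly affine. So is every subinterval of a nearly affine interval.

From now on we rescale $w$ by $G/\mu$ and losses by $G^2/\mu$. Then $G=\mu=1$, $L=\kappa$ and $\mathcal H(t)=1/t$. We write $X\lesssim Y$ when $X\le CY$ for an absolute constant $C$. We have not tried to optimize constants.

## 4 DriftCast: Learning over Streaming Data in Presence of Gradual Drift

Forgetting at a preset rate cannot be risk-competitive. Take $\ell_x(w)=-xw$ and a drift from Bernoulli$(1/4)$ to Bernoulli$(3/4)$. Minimizing an empirical risk with fixed nonnegative weights returns a weighted mean. If the weights have mean age $m$, the bias during the drift is $m/(2n)$. Half of the weight lies on at most $2m$ points, so the variance is $\Omega(1/m)$. The excess risk is therefore $\Omega(m^2/n^2+1/m)=\Omega(n^{-2/3})$.

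**Extrapolated gradients.** Consider a stretch $(0,\tau]$ and let $p=\lceil\tau/12\rceil$. For $i\le p$, *pair $i$* is $(x_i,x_{i+p})$. For $u\in[0,1]$, define
$$r_i(u)=\frac{u\tau-i}{p},\qquad g_i(u,w)=(1-r_i(u))\nabla\ell_{x_i}(w)+r_i(u)\nabla\ell_{x_{i+p}}(w).\tag{1}$$
Under exact linear mixing, $g_i(u,w)+w$ is an unbiased gradient of the risk at time $u\tau$. SGD on $N$ pairs then gives excess risk $O(1/N)$ for that time. The resulting model stays accurate for about $\tau/\sqrt N$ steps, so covering the stretch in this way costs $N^{3/2}$ gradients.

**Sharing the work.** Algorithm 1 lowers the cost to $O(N\sqrt\kappa)$ when $\kappa<N$. Each node of a tree holds a model and an estimate of the loss gradient at that model. A child estimates only how this gradient differs from its parent's. Each level has twice as many nodes as the one above, but each node uses a third as many pairs. All nodes of one depth read the same pairs, and this is where the data are revisited.

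> **Algorithm 1.** Forecast$(\tau,N)$: models for all times in $(\tau/2,\tau]$.
>
> 1. Let $M=\lceil\sqrt{\min\{\kappa,N\}}\,\rceil$. For $0\le k<M$, let
> $$U_k=\Big[1-\frac{(k+1)^2}{2M^2},\ 1-\frac{k^2}{2M^2}\Big],\qquad K_k=\kappa\min\Big\{\kappa,\frac{2M^2}{k^2}\Big\},$$
> with $K_0=\kappa^2$.
> 2. Make each $U_k$ the root of a binary tree, by halving intervals until their length is at most $N^{-1/2}$.
> 3. Let $b_j=\lceil N3^{-j}\rceil$. For each depth $j$ that occurs, reserve a block of $2b_j$ pairs. Different blocks are disjoint.
> 4. Visit parents before children. At a node of depth $j$ in tree $k$, with midpoint $u$, compute $(a,v)$ as follows.
>    - At a root, set $Z_i(w)=g_i(u,w)$, $a'=0$ and $A=4$.
>    - Otherwise, let the parent have midpoint $u'$ and output $(a',v')$. Set $Z_i(w)=v'+g_i(u,w)-g_i(u',a')$ and $A=10^5K_k$.
>    - Let $a=\mathrm{SGD}(a',A,b_j)$ (Appendix A), using the gradients $Z_i(w)+w$ from the first half of block $j$.
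>    - Let $v$ be the average of $Z_i(a)$ over the second half of block $j$.
> 5. For time $t$, return the model $a$ of a leaf that contains $t/\tau$.

**The end of a drift.** As $u\to1$, the old concept stops contributing curvature to the risk, but it still adds noise through the stored points. The number $K_k$ is the effective condition number that results. The intervals $U_k$ shrink toward $u=1$ just fast enough to compensate.

**Fitting the budget.** We write Forecast$(\tau)$ for Algorithm 1 run with the largest integer $N\ge0$ such that
$$N\le10^{-7}\tau\qquad\text{and}\qquad96N\sqrt{\min\{\kappa,N\}}\le\rho\tau/8.\tag{2}$$
If $N=0$, it makes no queries and returns the zero model.

**Known drift times.** Given the start and the length $n$ of the drift, DriftCast sets $\tau_k=\lceil n/2^k\rceil$. For each $k\ge0$ with $\tau_k\ge2$, it runs Forecast$(\tau_k)$ during the steps $(\tau_{k+2},\tau_{k+1}]$ and uses the results during $(\tau_{k+1},\tau_k]$. It sets $w_1=0$ and keeps $w_n$ until time $2n$. After that it uses the output of single-pass SGD on $x_{n+1},x_{n+2},\ldots$, started at $0$ with $A=4$.

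**Unknown drift times.** For a horizon $T\ge2$, *adaptive DriftCast* runs $S=1+\lfloor\log_2T\rfloor$ levels, numbered from $0$. Level $k$ divides time into blocks $(j2^k,(j+1)2^k]$. For each block with $j\ge2$, it runs Forecast$(3\cdot2^k)$ with time origin $(j-2)2^k$, and does this work during the preceding block. Let $w_t^k$ be its model for time $t$, projected onto the unit ball, with $w^k_t=0$ in the first two blocks.

Starting from uniform weights $\pi_1$, the algorithm predicts $w_t=\sum_k\pi_t(k)w_t^k$. It then sets
$$\tilde f_t(w)=\langle\nabla f_{x_t}(w_t),w-w_t\rangle+\tfrac12\|w-w_t\|^2,$$
$$\pi_{t+1}(k)=\Big(1-\frac1T\Big)\frac{\pi_t(k)e^{-\tilde f_t(w_t^k)/16}}{\sum_{k'}\pi_t(k')e^{-\tilde f_t(w_t^{k'})/16}}+\frac1{TS}.\tag{3}$$

## 5 Analysis of DriftCast

We first analyze one call of Algorithm 1, then a whole gradual drift, and then a stream with unknown drift times. Full proofs are in Appendix B.

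### 5.1 One Nearly Affine Stretch

Assume that the stream is nearly affine on $(0,\tau]$ and that $1\le N\le10^{-7}\tau$. Write
$$\Lambda_u(w)=\mathbb E_{x\sim J_u}\ell_x(w),\qquad F_u=\mathcal R_{J_u},\qquad\Delta_u=F_u-\min F_u.$$
We begin with the size of the trees.

**Lemma 1.** *Forecast$(\tau,N)$ reads only points that arrive by time $\tau/4$, and makes at most $96N\sqrt{\min\{\kappa,N\}}$ queries. If tree $k$ has depth $D\ge1$, then $\kappa<\infty$, $K_k|U_k|^2\le5$ and $K_k4^D\le20N$.*

The next lemma shows that a gradient difference has little noise when both models are nearly optimal.

**Lemma 2.** *Let $\kappa<\infty$ and $u,u'\in U_k$. For fixed $w$ and $a$, put*
$$X=g_i(u,w)-g_i(u',a)-\big(\nabla\Lambda_u(w)-\nabla\Lambda_{u'}(a)\big),$$
$$V=K_k\big(\Delta_u(w)+\Delta_u(a)\big)+|u-u'|^2.$$
*Then $\mathbb E\|X\|^2\le C_1V$ and $\|\mathbb EX\|^2\le C_1\beta^2V$, where $C_1=3\cdot10^4$.*

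**Lemma 3.** *For every $t\in(\tau/2,\tau]$, the model returned by Forecast$(\tau,N)$ has expected excess risk $O(1/N)$. Consequently, for every $\tau\ge1$, the models of Forecast$(\tau)$ have expected excess risk $O(\Gamma(\tau)/\tau)$.*

The proof follows one path from a root to a leaf. No pair is used twice on such a path, so reuse elsewhere in the trees does not affect the expectation. The error added at depth $j$ has mean square $O((3/4)^j/N)$, and these errors form a geometric series.

### 5.2 In Presence of a Gradual Drift

**Theorem 1.** *For all $n,\kappa,\rho$ and every dimension, DriftCast has budget $\rho$ and is $O(\Gamma(n))$-risk-competitive on every gradual drift of length $n$.*

The matching lower bound holds even for the total risk over the transition.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n,\kappa,\rho$, there are a family of losses, in dimension at most $\kappa+1$, and a distribution $P$, such that every randomized algorithm with budget $\rho$ has*
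$$\sum_{n/3\le t\le n}\mathbb E\,\mathcal E_t(w_t)\ge c\,\Gamma(n)$$
*on the gradual drift of length $n$ from $P$ to some $Q$. The algorithm may know $n$, $P$ and the family of losses.*

In the construction, the drift moves one coordinate of the minimizer through about $\sqrt\kappa$ cells. In each cell, the other coordinates depend on a separate set of unknown means. Every point of the new concept carries information about all the cells, but a query reveals it for only one. The learner must therefore read its data again for each cell.

**Corollary 1.** *The best worst-case competitive ratio with budget $\rho$ is $\Theta(\Gamma(n))$. It is bounded by a constant if and only if $\rho=\Omega(\sqrt{\min\{\kappa,n\}})$.*

Indeed, Theorem 2 gives a time $t\ge n/3$ with expected excess risk at least $c\Gamma(n)/n\ge(c/3)\Gamma(n)\mathcal H(t)$.

### 5.3 Unknown Drift Times

**Theorem 3.** *Adaptive DriftCast makes at most $1+\rho S$ queries per step. For every stream and every interval $(t_1,t_2]\subseteq(0,T]$ on which the stream is nearly affine,*
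$$\sum_{t_1<t\le t_2}\mathbb E\,\mathcal E_t(w_t)\lesssim\log T\,\big(\log T+\Gamma(t_2-t_1)\big).$$

Applying Theorem 2 with budget $1+\rho S$ shows that this is optimal up to a factor $O(\log^2T)$.

**Corollary 2.** *Run adaptive DriftCast with $\rho=\lceil\sqrt{\min\{\kappa,T\}}\,\rceil$.*

*(a) If the stream consists of $B$ stationary periods and linear transitions, with arbitrary jumps between them, the total expected excess risk is $O(B\log^2T)$.*

*(b) Let $I_t=(1-\lambda(t/n))P+\lambda(t/n)Q$, where $\lambda:\mathbb R\to(0,1)$ satisfies $|\lambda'|,|\lambda''|\le\min\{\lambda,1-\lambda\}$, as any shifted logistic function does. Then the average expected excess risk over any $\lfloor n^{4/5}\rfloor$ consecutive steps is $O(n^{-4/5}\log^2T)$.*

## 6 Conclusion

A learner can be as accurate throughout a gradual drift as Aware is after an abrupt one, up to a constant factor. Doing so takes $\Theta(\sqrt{\min\{\kappa,n\}})$ passes over the data, and Corollary 1 gives the price of every smaller budget.

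The results have limits. The guarantee at every time step uses the timing of the drift; without it, we bound the total risk on each stretch. DriftCast stores many models, whereas DriftSurf keeps two, and its constants are large. The lower bound concerns first-order access to general convex losses in high dimension. Fewer passes may suffice in fixed dimension, or for linear models whose features can be read directly.

## A Pseudocode of the Update Process

> **Algorithm 2.** SGD$(a,A,b)$.
>
> 1. Let $i_0=\lceil8A\rceil$ and $z_{i_0}=a$.
> 2. For $i=i_0,\ldots,i_0+b-1$, evaluate the next stochastic gradient $\hat g_i$ at $z_i$, and set $z_{i+1}=z_i-\frac2{i+1}\hat g_i$.
> 3. Return $\bar z=\sum_i iz_i/\sum_i i$, with both sums over the same range as in step 2.

## B Proofs from the Analysis of DriftCast

Let $F$ be any risk, with minimizer $w^*$, and let $\Delta=F-F(w^*)$. Since $F$ is a convex $1$-Lipschitz function plus $\frac12\|w\|^2$,
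$$\|w^*\|\le1,\qquad\Delta(0)\le\tfrac12,\qquad\Delta(w)\ge\tfrac12\|w-w^*\|^2.\tag{4}$$
Also $\Delta\le2$ on the unit ball. Outside that ball $F$ increases along rays from the origin, so projection onto the ball never increases $F$.

If $F'$ is another risk, with excess $\Delta'$, and $F-F'$ is $\delta$-Lipschitz, then
$$\Delta(w)\le2\Delta'(w)+2\delta^2.\tag{5}$$
This follows from $\Delta(w)\le\Delta'(w)+\delta\|w-w^*\|\le\Delta'(w)+\frac12\Delta(w)+\delta^2$. We apply (5) to $F_u-F_{u'}$, which is $2|u-u'|$-Lipschitz, and to $\mathcal R_{I_t}-F_{t/\tau}$, which is $\beta$-Lipschitz.

**Lemma 4.** *Let $A\ge1$. Suppose that in Algorithm 2, conditionally on the past,*
$$\|\mathbb E\hat g_i-\nabla F(z_i)\|^2\le\tfrac1{16}\Delta(z_i)+\zeta^2,\qquad\mathbb E\|\hat g_i\|^2\le A\Delta(z_i)+\sigma^2.$$
*Then $\mathbb E\Delta(\bar z)\le(8A\Delta(a)+4\sigma^2)/b+4\zeta^2$.*

*Proof.* Let $d_i=\|z_i-w^*\|^2$ and $\eta=2/(i+1)$, so that $\eta A\le\frac14$. Let $\gamma_i$ be the conditional bias of $\hat g_i$. Strong convexity gives $\langle\nabla F(z_i),z_i-w^*\rangle\ge\Delta(z_i)+d_i/2$. By (4),
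$$2\|\gamma_i\|\sqrt{d_i}\le d_i/4+4\|\gamma_i\|^2\le\tfrac34\Delta(z_i)+4\zeta^2.$$
Expanding $d_{i+1}$ therefore gives
$$\mathbb Ed_{i+1}\le(1-\eta)\mathbb Ed_i-\eta\,\mathbb E\Delta(z_i)+4\eta\zeta^2+\eta^2\sigma^2.$$
Multiplying by $i/\eta$,
$$i\,\mathbb E\Delta(z_i)\le\frac{i(i-1)}2\mathbb Ed_i-\frac{i(i+1)}2\mathbb Ed_{i+1}+4i\zeta^2+2\sigma^2.$$
Sum over $i$ and divide by $\sum_i i\ge\max\{bi_0,b^2/2\}$. The claim follows from convexity, $i_0-1\le8A$ and $d_{i_0}\le2\Delta(a)$. ∎

### B.1 One Nearly Affine Stretch

*Proof of Lemma 1.* Let $h=|U_k|=(2k+1)/(2M^2)$, so that $h\le\min\{1/M,1/2\}$. Suppose $D\ge1$. Then $h>N^{-1/2}$, so $M<\sqrt N$. Hence $\kappa<N$ and $M^2\ge\kappa$. For $k\ge1$,
$$K_kh^2\le\frac{\kappa(2k+1)^2}{2k^2M^2}\le5,$$
and $K_0h^2=\kappa^2/(4M^4)\le5$. Since $D$ is minimal, $4^D<4Nh^2$. This gives $K_k4^D\le20N$ and $4^D\le N$.

Thus $N3^{-j}\ge1$, and so $b_j\le2N3^{-j}$, at every depth that occurs. The blocks need at most $6N\le p$ pairs, and all pairs have arrived by time $2p\le\tau/4$. Evaluating $Z_i$ takes at most four queries, so a tree takes at most $\sum_j2^j\cdot8b_j\le48N$ queries. There are $M\le2\sqrt{\min\{\kappa,N\}}$ trees. ∎

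*Proof of Lemma 2.* Let $w^*$ minimize $F_u$, and put
$$B_x(w)=\ell_x(w)-\ell_x(w^*)-\langle\nabla\ell_x(w^*),w-w^*\rangle\ge0.$$
A convex function with a $\kappa$-Lipschitz gradient satisfies $\|\nabla\ell_x(w)-\nabla\ell_x(w^*)\|^2\le2\kappa B_x(w)$ [21, Theorem 2.1.5]. Optimality of $w^*$ gives $\mathbb E_{J_u}B_x(w)\le\Delta_u(w)$.

Let $J$ be any mixture of $P$ and $Q$. If $k\ge1$, then $u\ge\frac12$ gives
$$J\le P+Q\le\frac{J_u}{1-u}\le\frac{2M^2}{k^2}J_u.$$
For every $k$, (4) also gives $\|\nabla\ell_x(w)-\nabla\ell_x(w^*)\|^2\le2\kappa^2\Delta_u(w)$. Taking the better bound,
$$\mathbb E_J\|\nabla\ell_x(w)-\nabla\ell_x(w^*)\|^2\le2K_k\Delta_u(w).$$
The same holds for $a$, so
$$\mathbb E_J\|\nabla\ell_x(w)-\nabla\ell_x(a)\|^2\le4K_k(\Delta_u(w)+\Delta_u(a)).$$

The difference $g_i(u,w)-g_i(u',a)$ is a sum of two terms, one for each point of the pair. Each has the form
$$Y(x)=r(u)\big(\nabla\ell_x(w)-\nabla\ell_x(a)\big)+\big(r(u)-r(u')\big)\nabla\ell_x(a),$$
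where $r$ is $r_i$ or $1-r_i$. On $[0,1]$, both are $12$-Lipschitz and bounded by $12$ in absolute value. Hence $\mathbb E_J\|Y\|^2\le1152V$.

Suppose first that the two points have laws exactly $J_{i/\tau}$ and $J_{(i+p)/\tau}$. Since
$$(1-r_i(u))J_{i/\tau}+r_i(u)J_{(i+p)/\tau}=J_u,$$
the means of the two terms add up to $\nabla\Lambda_u(w)-\nabla\Lambda_{u'}(a)$. This vector therefore has norm at most $68\sqrt V$.

Passing to the true laws changes each mean by at most $\beta\,\mathbb E_J\|Y\|\le34\beta\sqrt V$, and at most doubles each second moment. Thus $\|\mathbb EX\|\le68\beta\sqrt V$ and $(\mathbb E\|X\|^2)^{1/2}\le(2\cdot48+68)\sqrt V$. Both claims follow, as $164^2\le C_1$. ∎

*Proof of Lemma 3.* Fix the path to the leaf used for time $t$. Let its tree have depth $D$, root length $h$ and parameter $K$. Write $(u_j,a_j,v_j)$ for the node at depth $j$, and put
$$\varepsilon_j=v_j-\nabla\Lambda_{u_j}(a_j),\qquad\phi_j^2=N\,\mathbb E\Delta_{u_j}(a_j),\qquad\psi_j^2=N\,\mathbb E\|\varepsilon_j\|^2,$$
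with $\phi_j,\psi_j\ge0$. All conditioning below is on the pairs used earlier along this path. Each new pair is independent of them. Note that $\beta^2\le10^{-7}/N\le1/b_j$.

*The root.* Here $\|g_i\|\le24$, and the bias of $g_i$ is at most $24\beta$. By (4), $\|g_i(u_0,w)+w\|^2\le4\Delta_{u_0}(w)+1250$. Lemma 4 gives $\phi_0\lesssim1$. Averaging $N$ further independent pairs gives $\psi_0\lesssim1$.

*The model at depth $j\ge1$.* Put $V_j=K\Delta_{u_j}(a_{j-1})+|u_j-u_{j-1}|^2$ and $\theta=\sqrt{3/4}$. By (5),
$$V_j\le2K\Delta_{u_{j-1}}(a_{j-1})+9Kh^24^{-j}.$$
Lemma 1 gives $K/b_j\le20\theta^{2j}$ and $Kh^24^{-j}/b_j\le5\theta^{2j}/N$. Therefore
$$N\,\mathbb EV_j/b_j\lesssim\theta^{2j}(\phi_{j-1}^2+1).\tag{6}$$

The stochastic gradient at this node equals $\nabla F_{u_j}(w)+\varepsilon_{j-1}+X$, where $X$ is as in Lemma 2 with $V=K\Delta_{u_j}(w)+V_j$. Its squared bias is at most
$$2\|\varepsilon_{j-1}\|^2+2C_1\beta^2V_j+2C_1\beta^2K\Delta_{u_j}(w).$$
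Lemma 1 gives $K\le5N$, so $2C_1\beta^2K\le\frac1{16}$. Smoothness gives $\|\nabla F_{u_j}\|^2\le2(\kappa+1)\Delta_{u_j}\le4K\Delta_{u_j}$. The second moment of the stochastic gradient is thus at most
$$(12+3C_1)K\Delta_{u_j}(w)+3\|\varepsilon_{j-1}\|^2+3C_1V_j.$$
So Lemma 4 applies, conditionally on the parent, with $A=10^5K$. Together with (6), it yields
$$\phi_j\le C\psi_{j-1}+C\theta^j(\phi_{j-1}+1)\tag{7}$$
for an absolute constant $C\ge1$.

*The gradient estimate at depth $j\ge1$.* The increment $\varepsilon_j-\varepsilon_{j-1}$ is an average of $b_j$ conditionally independent vectors $X$, now with $w=a_j$. By Lemma 2, its conditional second moment is at most
$$C_1(b_j^{-1}+\beta^2)\big(K\Delta_{u_j}(a_j)+V_j\big).$$
We apply Minkowski's inequality, (6) and the bound on $K/b_j$. After enlarging $C$, this gives
$$\psi_j\le\psi_{j-1}+C\theta^j(\phi_j+\phi_{j-1}+1).\tag{8}$$

*Solving the recursion.* Let $m_j=\max\{1,\psi_j,\phi_j/C\}$. By (7), $\phi_j/C\le(1+(C+1)\theta^j)m_{j-1}$. Substituting this into (8) shows that $m_j\le(1+C'\theta^j)m_{j-1}$ for an absolute constant $C'$. The product $\prod_j(1+C'\theta^j)$ converges, so $\phi_D\lesssim1$. Since $|t/\tau-u_D|\le N^{-1/2}$ and $\beta^2\le1/N$, two applications of (5) give $\mathbb E\,\mathcal E_t(a_D)\lesssim1/N$.

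*The choice of $N$.* By (4), the bound $O(1/(N+1))$ also holds when $N=0$. For the $N$ chosen in (2), the integer $N+1$ violates one of the two conditions. Either $N+1>10^{-7}\tau$, or both $(N+1)\sqrt\kappa$ and $(N+1)^{3/2}$ exceed $\rho\tau/768$. In each case $1/(N+1)\lesssim\Gamma(\tau)/\tau$. ∎

### B.2 In Presence of a Gradual Drift

*Proof of Theorem 1.* Consider a call Forecast$(\tau_k)$ with $N\ge1$. Its points have arrived by time $\tau_{k+2}\ge\tau_k/4$. It has at least $\tau_k/4-1\ge\tau_k/8$ steps in which to run, so Lemma 1 and (2) show that it fits the budget. The calls run in disjoint periods, all before the final SGD run.

The stream is exactly affine on $(0,\tau_k]$. For $t\in(\tau_{k+1},\tau_k]$, Lemma 3 gives
$$\mathbb E\,\mathcal E_t(w_t)\lesssim\Gamma(\tau_k)/\tau_k\le\Gamma(n)/t.$$
Time $1$ is covered by (4). For $n<t\le2n$, neither the distribution nor the model changes. For $t>2n$, SGD has used $t-1-n\ge t/3$ points from $Q$. Lemma 4 with $A=4$, $\sigma^2=8$ and $\zeta=0$ gives $O(1/t)$. ∎

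*Proof of Theorem 2.* We draw $Q$ at random and bound the average risk, which implies the bound for some fixed $Q$. We use the following identity. If $q$ is uniform on $[0,1]$ and $m$ Bernoulli$(q)$ bits have been observed, the posterior is a Beta distribution whose parameters sum to $m+2$. Hence
$$\operatorname{Var}(q\mid\text{observations})=\frac{\mathbb E[q(1-q)\mid\text{observations}]}{m+2}.\tag{9}$$
In this proof, let $M=\lfloor\min\{\sqrt\kappa,(\rho n)^{1/3}\}\rfloor\ge1$. Then $\Gamma(n)\le\max\{1,2M/\rho\}$.

**Case 1: $M<\rho$ or $n<100$.** Then $\Gamma(n)\le5$. In dimension one, let $\ell_x(w)=-xw$. Let $P$ be the point mass at $0$, and let $Q$ be Bernoulli$(q)$ with $q$ uniform. The minimizer at time $t$ is $\lambda_tq$. The first $n$ points can be simulated from $n$ Bernoulli$(q)$ bits, so (4) and (9) give $\mathbb E\,\mathcal E_t(w_t)\ge\lambda_t^2/(12(n+2))$. The sum over $n/2\le t\le n$ is at least $1/288$.

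**Case 2: $M\ge\rho$ and $n\ge100$.** Then $M^3\le\rho n\le Mn$, so $M\le\sqrt n\le n/10$. It suffices to prove a bound of order $M/\rho$.

*The losses.* Write $w=(s,y)\in\mathbb R\times\mathbb R^{M^2}$, and put
$$h=\frac1{16M},\qquad\alpha=\frac1{64M^2}.$$
Divide $[\frac14,\frac12]$ into $M$ cells of length $4h$, with centres $s_1,\ldots,s_M$. Call $[s_e-h,s_e+h]$ the *plateau* of cell $e$.

Let $\omega$ be the even function that equals $1$ on $[0,1]$, $1-2(z-1)^2$ on $[1,\frac32]$, $2(2-z)^2$ on $[\frac32,2]$, and $0$ beyond $2$. Then $|\omega'|\le2$, and $\omega'$ is $4$-Lipschitz. For $\xi\in\{0,1\}^M$, define
$$\varphi_\xi(s)=\alpha\sum_{e=1}^M\xi_e\,\omega\Big(\frac{s-s_e}h\Big).$$
Each summand is supported in its own cell. Thus $|\varphi_\xi'|\le2\alpha/h\le\frac12$, and $\varphi'_\xi$ is Lipschitz with constant $4\alpha/h^2=16$. Define two Huber functions,
$$\Psi(z)=\max_{|r|\le1/256}\Big(rz-\frac{2r^2}{M^2}\Big),\qquad\chi(s)=\max_{|r|\le1/4}\big(rs-2r^2\big).$$
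They satisfy $\Psi'(z)=M^2z/4$ for $|z|\le\alpha$, and $\chi'(s)=s/4$ for $|s|\le1$.

The old concept $P$ is a single point with loss $\ell(s,y)=-s$. A point of the new concept is a pair $(j,\xi)$ with $1\le j\le M^2$, and its loss is
$$\ell_{j,\xi}(s,y)=\Psi\big(y_j-\varphi_\xi(s)\big)+\chi(s).$$

We check the three assumptions on this loss.

- *Convexity.* For $|r|\le1/256$, the function $\chi-r\varphi_\xi$ is convex, because $\frac14\ge\frac{16}{256}$ and $\varphi_\xi$ vanishes outside $[\frac14,\frac12]$. So $\ell_{j,\xi}$ is a maximum of convex functions.
- *Lipschitz bound.* Its gradient has norm at most $\frac1{256}\sqrt{5/4}+\frac14\le1$.
- *Smoothness.* Its gradient is Lipschitz with constant at most $\frac{M^2}4\cdot\frac54+\frac{16}{256}+\frac14\le M^2\le\kappa$.

Draw $M^3$ independent uniform numbers $q_{j,e}\in[0,1]$. Under $Q$, the index $j$ is uniform. Given $j$, the bits $\xi_e$ are independent Bernoulli$(q_{j,e})$.

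*The minimizers.* Let $s(\lambda)=4(1-\lambda)/(4+\lambda)$. We claim that if $s(\lambda)$ lies in plateau $e$, then the risk of $(1-\lambda)P+\lambda Q$ is minimized at
$$s=s(\lambda),\qquad y_j=\frac{\lambda}{4+\lambda}\,\alpha\,q_{j,e}.\tag{10}$$
At this point $\varphi_\xi=\alpha\xi_e$, $\varphi_\xi'=0$ and $|y_j-\alpha\xi_e|\le\alpha$. The partial derivatives of the risk in $s$ and in $y_j$ are therefore
$$\tfrac\lambda4s-(1-\lambda)+s\qquad\text{and}\qquad\tfrac\lambda4(y_j-\alpha q_{j,e})+y_j.$$
They vanish, and convexity proves the claim.

The range $s\in[\frac14,\frac12]$ corresponds to $\lambda\in[\frac49,\frac{12}{17}]$. There $\lambda/(4+\lambda)\ge\frac1{10}$ and $|s'(\lambda)|\le\frac54$. Each plateau thus corresponds to a $\lambda$-interval of length at least $1/(10M)$. Since $n\ge10M$, it accounts for at least $n/(20M)$ time steps, all in $[n/3,n]$.

*What the queries reveal.* Tell the algorithm which concept produced each point, and also the index $j$ of each new-concept point. This information is independent of the $q_{j,e}$. The answer to a query at $(s,y)$ then depends on at most one unknown bit, namely $\xi_e$ for the cell containing $s$. Reveal that bit.

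Let $\mathcal T$ be the transcript through time $n$, including the algorithm's randomness. Let $m_{j,e}$ count the distinct revealed bits whose parameter is $q_{j,e}$. Then $\sum_{j,e}m_{j,e}\le\rho n$. Each query is determined by the earlier transcript, so the likelihood of $\mathcal T$ is proportional to the product of the Bernoulli likelihoods of the revealed bits. Hence (9) applies to each $q_{j,e}$. By Cauchy–Schwarz and $\int_0^1\sqrt{q(1-q)}\,dq=\pi/8$,
$$\sum_{j,e}\mathbb E\operatorname{Var}(q_{j,e}\mid\mathcal T)=\mathbb E\sum_{j,e}\frac{q_{j,e}(1-q_{j,e})}{m_{j,e}+2}\ge\frac{(\pi M^3/8)^2}{\rho n+2M^3}\ge\frac{(\pi M^3/8)^2}{3\rho n}.$$

*The risk.* Every $w_t$ with $t\le n$ is a function of $\mathcal T$. By (4) and (10), at a time step belonging to plateau $e$,
$$\mathbb E\,\mathcal E_t(w_t)\ge\frac{\alpha^2}{200}\sum_j\mathbb E\operatorname{Var}(q_{j,e}\mid\mathcal T).$$
Summing over these time steps gives
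$$\sum_{n/3\le t\le n}\mathbb E\,\mathcal E_t(w_t)\ge\frac n{20M}\cdot\frac{\alpha^2}{200}\cdot\frac{(\pi M^3/8)^2}{3\rho n}.$$
Since $\alpha^2=1/(4096M^4)$, the right side is an absolute constant times $M/\rho$. ∎

### B.3 Unknown Drift Times

*Proof of Theorem 3.* A call at level $k$ needs only points from the first of its three blocks. It has $2^k\ge3\cdot2^k/8$ steps in which to run. So each level uses at most $\rho$ queries per step, whatever the stream, and (3) uses one more.

*Comparison with one level.* On the unit ball, $\tilde f_t$ has the identity as its Hessian and has gradient norm at most $4$. Hence $e^{-\tilde f_t/16}$ is concave there. The denominator in (3) is therefore at most $e^{-\tilde f_t(w_t)/16}=1$. Every weight is at least $1/(TS)$, and $(1-1/T)^T\ge\frac14$. Following the weight of level $k$ through any interval $W\subseteq(0,T]$ gives
$$1\ge\frac1{4TS}\exp\Big(-\frac1{16}\sum_{t\in W}\tilde f_t(w_t^k)\Big).$$
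Strong convexity gives $f_{x_t}(w_t)-f_{x_t}(w_t^k)\le-\tilde f_t(w_t^k)$. Both models are independent of $x_t$, so
$$\sum_{t\in W}\mathbb E\,\mathcal E_t(w_t)\le\sum_{t\in W}\mathbb E\,\mathcal E_t(w_t^k)+16\ln(4TS).\tag{11}$$

*Covering the interval.* Call a dyadic block $(z,z+m]$ *good* if $z-2m\ge t_1$ and $z+m\le t_2$. The maximal good blocks partition $(t_1+2,t_2]$.

The parent of a maximal good block is not good. Hence either $z\in[t_1+2m,t_1+5m)$ or $z\in(t_2-2m,t_2-m]$. Since $z$ is a multiple of $m$, there are at most four maximal good blocks of each length, and at most $4S$ in all.

For a good block of length $m=2^k$, the stream is nearly affine on $(z-2m,z+m]$. By Lemma 3, level $k$ has total expected excess risk $O(\Gamma(3m))$ on the block, and $\Gamma(3m)\le\Gamma(t_2-t_1)$. Apply (11) to each maximal good block and sum. The first two steps of the interval add at most $4$. ∎

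*Proof of Corollary 2.* For this $\rho$, we have $\Gamma(\tau)=1$ for all $\tau\le T$. Part (a) follows by applying Theorem 3 to each piece.

For (b), let $\tau=\lfloor n^{4/5}\rfloor$. Over $\tau$ steps, the argument of $\lambda$ ranges over an interval of length $\tau/n\le1$. Let $m$ be the minimum of $\min\{\lambda,1-\lambda\}$ on that interval. Both $\log\lambda$ and $\log(1-\lambda)$ are $1$-Lipschitz, so $|\lambda''|\le3m$ there.

The chord $\tilde\lambda$ through the endpoints satisfies $\min\{\tilde\lambda,1-\tilde\lambda\}\ge m$ and
$$|\lambda-\tilde\lambda|\le\tfrac38m(\tau/n)^2\le m\tau^{-1/2}.$$
The stream is thus nearly affine on these steps, with the two endpoint mixtures as the distributions in Definition 2. Apply Theorem 3 and divide by $\tau$. ∎
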